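# A COMMUTATIVITY CRITERION FOR THE HYPERBOLIC AUGMENTED LAGRANGIAN METHOD IN MULTIOBJECTIVE VARIATIONAL PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the hyperbolic augmented Lagrangian method for problems with several integral objectives, not necessarily convex. The state is a space-periodic solution, with free initial datum, of a constant-coefficient symmetric system $\partial_tv+\sum_lA_l\partial_lv=0$, and it must take values in a convex body. Under mild growth assumptions, we prove that the limiting objective vectors lie on the weak Pareto front for all such problems if and only if the matrices $A_l$ commute. Sufficiency rests on a repair theorem for almost feasible solutions, which contains Szemerédi's theorem. Necessity rests on a flexibility theorem: if the matrices do not commute, every nonnegative continuous function of space and time is a limit of moduli of smooth exact solutions, in $L^\gamma$ for all $\gamma<2$. For a first-order form of the planar wave equation with convex subquadratic constraint functions, we identify the problem that the pure hyperbolic penalty solves instead. A band-limited variant has the correct limits for every symmetric system, provided the penalty grows fast enough relative to the bandwidth.

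## 1. INTRODUCTION

A constrained multiobjective problem can be approached by adding the same penalty to every objective and computing Pareto points of the penalized problems. No weights have to be chosen. Cocchi and Lapucci [7] did this with the classical augmented Lagrangian. Tougma, Kaboré and Somé [21] used the hyperbolic penalty of Xavier [22], following the scalar method of Costa, Rocha and Fernandes [8]. Their convergence theorem concerns continuous problems in $\mathbb R^n$ and states that accumulation points are feasible and weakly Pareto optimal. They end by proposing an extension to multidimensional variational problems.

In such problems the iterates may oscillate and have no strong accumulation point. Convexity or compactness allows one to work with weak limits, as in [3, 14]. Without them, one must decide whether an almost feasible solution of a differential equation can do better than every feasible one.

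The closest results are the truncation theorems of Zhang [23] and Müller [17] for gradients. They have been extended to fields with potentials of order one or two [13], to closed forms [19], and to symmetric divergence-free fields [4]. These theorems repair a field by changing it locally. This is impossible for transport, acoustics or Maxwell's equations, which have no nonzero solutions with compact support in space-time.

We determine the constant-coefficient symmetric hyperbolic systems to which the convergence theorem of [21] extends. Throughout, the domain is periodic in space, the initial datum is free, and the state is constrained to a convex body. The contributions are the following.

- The method has the correct limits for all data satisfying Assumptions 1–2 below if and only if the coefficient matrices commute (Theorem 4.2).
- In the commuting case, almost feasible solutions are close to feasible solutions (Theorem 4.4).
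- In the noncommuting case, smooth solutions can have any prescribed continuous modulus, up to a small error in $L^\gamma$, $\gamma<2$ (Theorem 4.8). Penalties of subquadratic growth therefore lose the conservation of energy.
- For a class of systems that includes a form of the planar wave equation, the pure hyperbolic penalty with convex subquadratic constraints solves a convexified problem (Theorem 4.10).

Commutativity is also Brenner's criterion [5] for well-posedness in $L^\gamma$, $\gamma\ne2$, but that theorem does not address pointwise constraints. Our positive proof adapts the measure-theoretic approach to hypergraph removal of Elek and Szegedy [10] and Tao [20]. Related repair and removal theorems are in [1, 6]. Our negative proof starts from Fefferman's idea [11] of placing wave packets along a Besicovitch set. We use it to localize waves in time and then iterate, in the manner of convex integration [9].

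Section 2 fixes the notation and Section 3 describes the method. Section 4 contains the convergence analysis. Section 5 treats finite-dimensional subproblems, and Section 6 concludes.

## 2. PRELIMINARIES

Let $\mathbb T=\mathbb R/\mathbb Z$ and $Q=[0,1]\times\mathbb T^d$. Let $A_1,\dots,A_d$ be real symmetric $n\times n$ matrices, and put $A(\xi)=\sum_l\xi_lA_l$. We denote by $\mathcal S$ the space of bounded distributional solutions $v:Q\to\mathbb R^n$ of

$$\partial_tv+\sum_{l=1}^dA_l\partial_{x_l}v=0.\tag{2.1}$$

Let $\mathcal S_N$ consist of the solutions with spatial frequencies in $[-N,N]^d$, and let $\mathcal S_{\rm fin}=\bigcup_N\mathcal S_N$. These solutions are smooth. Each Fourier coefficient of a solution evolves by a unitary group. Hence every $v\in\mathcal S$ has a representative in $C([0,1];L^2)$, and its energy $\int_{\mathbb T^d}|v(t,x)|^2dx$ is constant.

We consider the problem

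$$\min_{v\in\mathcal S}\ F(v)=\Big(\int_Qf_j(t,x,v)\,dt\,dx\Big)_{j=1}^q\quad\text{s.t.}\quad g_i(v)\le0\ \text{ a.e.},\quad i=1,\dots,p.\tag{2.2}$$

Its feasible set is denoted by $\mathcal X$. We put

$$K=\{z:g_i(z)\le0\text{ for all }i\},\qquad G(z)=\sum_i[g_i(z)]_+,\qquad\Gamma(v)=\int_QG(v).$$

Vector inequalities are componentwise, and $e=(1,\dots,1)\in\mathbb R^q$. Since optima need not be attained, we work with the closure $\mathcal Y=\overline{F(\mathcal X)}$.

**Definition 2.1.** A point $y$ of a set $Y\subset\mathbb R^q$ is *weakly nondominated* if no $y'\in Y$ satisfies $y'<y$. The *weak Pareto front* of (2.2) is the set of weakly nondominated points of $\mathcal Y$.

**Definition 2.2.** A state $v\in\mathcal S$ is an *$\epsilon$-Pareto point* of $\mathcal L:\mathcal S\to\mathbb R^q$ if no $w\in\mathcal S$ satisfies $\mathcal L(w)<\mathcal L(v)-\epsilon e$.

**Definition 2.3.** A unit vector $r\in\mathbb R^n$ is *dispersive* if, near some $\xi_0\in\mathbb R^d$, there is a smooth real eigenpair $A(\xi)r(\xi)=\lambda(\xi)r(\xi)$ with $r(\xi_0)=r$ and $\nabla^2\lambda(\xi_0)\ne0$.

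The next fact is essentially in [16, 5]. We include a proof.

**Lemma 2.4.** *If the $A_l$ do not all commute, there is a dispersive vector.*

*Proof.* Choose $\xi_0$ where the number of distinct eigenvalues is maximal. Nearby, the multiplicities are constant, so there is a smooth orthonormal eigenbasis $r_i$ with smooth eigenvalues $\lambda_i$. Let primes denote derivatives at $\xi_0$ in a direction $\eta$. Differentiation gives

$$(A(\eta)-\lambda_i')r_i=(\lambda_i-A(\xi_0))r_i',\qquad\lambda_i''=2\sum_j(\lambda_i-\lambda_j)(r_i'\cdot r_j)^2.$$

Since $r_i'\cdot r_j=-r_j'\cdot r_i$,

$$\sum_i\lambda_i\lambda_i''=\sum_{i,j}(\lambda_i-\lambda_j)^2(r_i'\cdot r_j)^2=\sum_i|(A(\eta)-\lambda_i')r_i|^2.$$

If no $r_i(\xi_0)$ is dispersive, the left side vanishes for every $\eta$. Then every $A(\eta)$ is diagonal in this basis, and the $A_l$ commute. ∎

## 3. HYPERBOLIC AUGMENTED LAGRANGIAN FUNCTION FOR MULTIOBJECTIVE VARIATIONAL PROBLEMS

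**3.1. Principle.** We keep equation (2.1) and integrate the penalty of [21] over $Q$. The subproblem has objective $\mathcal L_k=F+P_ke$, where

$$P_k(v)=\int_Q\sum_{i=1}^p\Big[\tfrac12\delta_i^k[g_i(v)]_+^2+\tau_k\Big(g_i(v)+\sqrt{g_i(v)^2+\mu_k^2}\Big)\Big].$$

The multipliers $\delta_i^k:Q\to[0,\delta^+]$ are measurable functions. We allow $\delta^+=0$, which gives the pure hyperbolic penalty. From $|a|\le\sqrt{a^2+\mu^2}\le|a|+\mu$ we obtain

$$2\tau_k\Gamma(v)\le P_k(v)\le2\tau_k\Gamma(v)+\tfrac12\max_i\|\delta_i^k\|_\infty\int_QG(v)^2+p\tau_k\mu_k.\tag{3.1}$$

**3.2. Algorithm.**

> **Algorithm 1.** Data: $\tau_1>0$, $\sigma>1$, $\mu_1\ge0$, $0<\zeta<1/\sigma$, $0\le\nu<1$, $\delta^+\ge0$, multipliers $\delta_i^1$, a state $v^0\in\mathcal S$, and tolerances $\epsilon_k>0$. For $k=1,2,\dots$:
>
> 1. Find an $\epsilon_k$-Pareto point $v^k\in\mathcal S$ of $\mathcal L_k$.
> 2. Where $g_i(v^k)>0$, set
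> $$\delta_i^{k+1}=\min\Big\{\delta^+,\ \delta_i^k+\tau_k\Big(1+\frac{g_i(v^k)}{\sqrt{g_i(v^k)^2+\mu_k^2}}\Big)\Big\}.$$
> Elsewhere set $\delta_i^{k+1}=0$.
> 3. Set $\mu_{k+1}=\zeta\mu_k$.
> 4. Set $\tau_{k+1}=\tau_k$ if $\Gamma(v^k)\le\nu\Gamma(v^{k-1})$, and $\tau_{k+1}=\sigma\tau_k$ otherwise.

Step 4 is the test of [21] in the $L^1$ norm, because $\min\{-g_i(v^k),\delta_i^{k+1}\}=-[g_i(v^k)]_+$. Since $\zeta\sigma<1$, we have $\tau_k\mu_k\to0$. Step 1 means that

$$\min_j\big(F_j(v^k)-F_j(w)\big)+P_k(v^k)\le P_k(w)+\epsilon_k\qquad\text{for all }w\in\mathcal S.\tag{3.2}$$

## 4. CONVERGENCE ANALYSIS

We use the following assumptions.

**Assumption 1.** The $g_i$ are continuous, $K$ is compact and convex with nonempty interior, and $\liminf_{|z|\to\infty}G(z)>0$.

**Assumption 2.** The $f_j$ are continuous, and $-C\le f_j(t,x,z)\le C(1+G(z))$ for some constant $C$.

**Assumption 3.** $\epsilon_k\to0$.

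The components of $\mathcal L_k$ are then bounded below. Any $\epsilon_k$-minimizer of one component is an $\epsilon_k$-Pareto point, so the algorithm is well defined.

**Theorem 4.1 (Admissibility).** *Under Assumptions 1–3, $\Gamma(v^k)\to0$ and $\{F(v^k)\}$ is bounded. If $y$ is an accumulation point of this sequence, no $y'\in\mathcal Y$ satisfies $y'<y$.*

*Proof.* If $\{\tau_k\}$ is bounded, the test in Step 4 eventually always succeeds, so $\Gamma(v^k)\to0$. Otherwise take a constant $w\in K$ in (3.2). By (3.1) and the lower bound on the $f_j$, we get $\Gamma(v^k)=O(1/\tau_k)$. Boundedness of $F(v^k)$ follows from Assumption 2.

For every $w\in\mathcal X$, (3.1) and (3.2) give $\min_j(F_j(v^k)-F_j(w))\le p\tau_k\mu_k+\epsilon_k$. The right side tends to zero, which proves the last assertion. ∎

It remains to decide whether $y\in\mathcal Y$. This is the main result.

**Theorem 4.2 (Optimality).** *Fix the scalar parameters of Algorithm 1 other than the tolerances. The following are equivalent.*

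*(a) The matrices $A_1,\dots,A_d$ commute.*

*(b) For every problem (2.2) and every run satisfying Assumptions 1–3, all accumulation points of $\{F(v^k)\}$ lie on the weak Pareto front.*

*(c) Statement (b) holds for problems with two bounded objectives and one smooth convex constraint function.*

Clearly (b) implies (c). We prove (a)⇒(b) in Section 4.1 and (c)⇒(a) in Section 4.2.

### 4.1. Commuting matrices

The first three steps of the next proof construct a version of the Euclidean realization of Elek and Szegedy [10]. Convexity enters in the last step.

**Lemma 4.3 (Convex removal).** *Let $X=\prod_{j\in J}X_j$ be a finite product of compact intervals, with normalized Lebesgue measure. Let $D\subset X$ be convex with nonempty interior, let $K\subset\mathbb R^n$ be nonempty, compact and convex, and let $S_1,\dots,S_n\subset J$ be nonempty.*

*Suppose that $a^k:X\to[-M,M]^n$ are Borel maps, that $a_i^k$ depends only on the coordinates in $S_i$, and that $\int_D\operatorname{dist}(a^k,K)\to0$. Then there are Borel maps $b^k:X\to[-M,M]^n$, with the same dependence on the coordinates, such that $b^k(x)\in K$ for every $x\in D$ and $\|a^k-b^k\|_{L^1(X)}\to0$.*

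*Proof.* Otherwise we may pass to a subsequence along which the distance from $a^k$ to every such map exceeds some $3\eta>0$. Fix a free ultrafilter $\mathcal U$ on the indices.

*Step 1: a limit space.* For $S\subset J$, let $\mathfrak A_S$ be the algebra of uniformly bounded sequences $f=(f^k)$ of Borel functions depending only on $x_S$. By Kolmogorov's extension theorem, there are bounded random variables $\hat f$, $f\in\mathfrak A_J$, with

$$\mathbb E\,\varphi(\hat f_1,\dots,\hat f_m)=\lim_{\mathcal U}\int_X\varphi(f_1^k,\dots,f_m^k)$$

for all continuous $\varphi$. The map $f\mapsto\hat f$ commutes almost surely with continuous operations. Let $\mathcal B_S$ be the σ-algebra generated by the $\hat f$, $f\in\mathfrak A_S$. These variables form an algebra, so they are dense in $L^2(\mathcal B_S)$.

The coordinate functions give a random point $\hat x$, uniform on $X$. The hypothesis implies that $\hat a\in K$ almost surely on $\{\hat x\in D\}$.

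*Step 2: conditional independence.* For $S\ne\emptyset$ put

$$\mathcal B_S^-=\sigma(\hat x_S)\vee\bigvee_{T\subsetneq S}\mathcal B_T,\qquad\mathcal B_S^+=\sigma(\hat x)\vee\bigvee_{T\not\supseteq S}\mathcal B_T.$$

We claim that

$$\mathbb E[h\mid\mathcal B_S^+]=\mathbb E[h\mid\mathcal B_S^-]\qquad\text{for }h\in L^2(\mathcal B_S).\tag{4.1}$$

After subtracting the right side from $h$, we may assume that it is zero. Let $u$ be a product of a monomial in $x$ and elements of the algebras $\mathfrak A_T$, $T\not\supseteq S$, scaled so that $|u^k|\le1$. Choose $f\in\mathfrak A_S$ with $\|h-\hat f\|_2\le\varepsilon$.

By Fubini's theorem, we can freeze the coordinates outside $S$ in $u^k$ so that the resulting function $u_0^k$ satisfies $\int f^ku_0^k\ge\int f^ku^k$. The variable $\hat u_0$ is $\mathcal B_S^-$-measurable up to a null set. Therefore

$$\mathbb E\,h\hat u\le\mathbb E\,\hat f\hat u_0+\varepsilon\le\mathbb E\,h\hat u_0+2\varepsilon=2\varepsilon.$$

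Letting $\varepsilon\to0$, and doing the same for $-h$, gives $\mathbb E\,h\hat u=0$. The variables $\hat u$ span a dense subspace of $L^2(\mathcal B_S^+)$, so (4.1) follows.

*Step 3: independent coordinates.* We choose real $\mathcal B_S$-measurable variables $Y_S$, $S\ne\emptyset$, with two properties:

- $\hat a_i$ is a function of $Y_{S_i}$;
- the conditional distribution function $\Delta_S$ of $Y_S$ given $\mathcal B_S^-$ depends only on $\hat x_S$ and $(Y_T)_{T\subsetneq S}$.

They are chosen by decreasing $|S|$. Once $Y_S$ is fixed, the values of $\Delta_S$ at rational points involve only countably many generators of each $\mathcal B_T$, $T\subsetneq S$. We encode these generators in $Y_T$.

Adjoin independent uniform variables $U_S$ on $[0,1]$, and set

$$\Phi_S=(1-U_S)\Delta_S(Y_S-)+U_S\Delta_S(Y_S).$$

We use the distributional transform [18]: if $Y$ has distribution function $\Delta$ and $U$ is independent and uniform, then $(1-U)\Delta(Y-)+U\Delta(Y)$ is uniform, and the quantile function recovers $Y$ from it almost surely.

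By (4.1), $\Phi_S$ is uniform conditionally on $\mathcal B_S^+$ and $(U_T)_{T\ne S}$. List the sets by increasing size. Every $T$ preceding $S$ satisfies $T\not\supseteq S$, so $\hat x$ and the $\Phi_S$ are independent. By induction, $Y_S$ is almost surely a Borel function of $\hat x_S$ and $(\Phi_T)_{T\subseteq S}$.

Let $I$ be the unit cube in which $\Phi=(\Phi_S)$ takes values. We have shown that $\hat a=\Psi(\hat x,\Phi)$ for a Borel map $\Psi:X\times I\to[-M,M]^n$. Its component $\Psi_i$ depends only on $x_{S_i}$ and $(\phi_T)_{T\subseteq S_i}$. Moreover $\Psi\in K$ almost everywhere on $D\times I$.

*Step 4: repair.* Let $\omega'$ be uniform on $D\times I$, and define

$$\Psi^\varepsilon(\omega)=\mathbb E\,\Psi\big((1-\varepsilon)\omega+\varepsilon\omega'\big),\qquad\omega\in X\times I.$$

This map is continuous, has the same bound and dependence as $\Psi$, and tends to $\Psi$ in $L^1$ as $\varepsilon\to0$. Since $D$ and $K$ are convex, it takes values in $K$ at *every* point of $D\times I$.

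Choose $\varepsilon$ with $\mathbb E|\hat a-\Psi^\varepsilon(\hat x,\Phi)|\le\eta$. By Fubini's theorem we can fix the values of the $U_S$ and keep this inequality. Each $\Phi_S$ is then $\mathcal B_S$-measurable. Approximate it in $L^2$ by $\hat u_S$, where $u_S\in\mathfrak A_S$ takes values in $[0,1]$.

The maps $b^k(x)=\Psi^\varepsilon\big(x,(u_S^k(x))_S\big)$ have the required bound and dependence, and they send $D$ into $K$. For close enough approximations, $\lim_{\mathcal U}\|a^k-b^k\|_1\le2\eta$. This is a contradiction. ∎

**Theorem 4.4 (Repair).** *Suppose that the $A_l$ commute and that $K$ is compact and convex with nonempty interior. If $v^k\in\mathcal S$ and $\operatorname{dist}(v^k,K)\to0$ in measure, there are $w^k\in\mathcal X$ with $v^k-w^k\to0$ in measure.*

*Proof.* In a common orthonormal eigenbasis, the solutions have the form $v_i^k(t,x)=u_i^k(x-tc_i)$, with fixed $c_i\in\mathbb R^d$. Choose $M$ with $K\subset[-M+1,M-1]^n$. Truncating each $u_i^k$ at $\pm M$ changes $v^k$ only where $\operatorname{dist}(v^k,K)\ge1$. We may thus assume that $|u_i^k|\le M$ and $\int_Q\operatorname{dist}(v^k,K)\to0$.

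We use the change of variables that links arithmetic progressions to hypergraphs [12]. Fix $R\ge2$. On $X=[0,1]^d\times[-R,R]^n$ put

$$a_i^k(y,s)=u_i^k\Big(y+\sum_j(c_j-c_i)s_j\Big),\qquad D=\Big\{0\le\sum_js_j\le1\Big\}.$$

The function $a_i^k$ does not depend on $s_i$. On $D$ we have $a^k(y,s)=v^k(\sum_js_j,\ y+\sum_jc_js_j)$. Since $\sum_js_j$ has a bounded density, $\int_D\operatorname{dist}(a^k,K)\to0$. Let $b^k$ be given by Lemma 4.3. Extend it periodically from $y\in[0,1)^d$, and put

$$B^k(x,s)=b^k\Big(x-\sum_jc_js_j,\ s\Big).$$

Let $\Sigma$ be uniform on the ball of radius $R-1$ about the origin in the hyperplane $\sum_js_j=0$. Define a solution $\bar v^k$ by

$$\bar u_i^k(x)=\mathbb E\,B_i^k(x,\Sigma),\qquad\bar v_i^k(t,x)=\bar u_i^k(x-tc_i).$$

Since $\sum_j\Sigma_j=0$,

$$\|\bar u_i^k-u_i^k\|_1\le\mathbb E\int_{\mathbb T^d}|b_i^k-a_i^k|(y,\Sigma)\,dy.$$

The integrand does not depend on $\Sigma_i$, and $(\Sigma_j)_{j\ne i}$ has a bounded density. Hence $\|\bar v^k-v^k\|_{L^1(Q)}\to0$.

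Let $\mathbf e_i$ be the coordinate vectors of $\mathbb R^n$. Because $b_i^k$ does not depend on $s_i$,

$$\bar v_i^k(t,x)=\mathbb E\,B_i^k(x,\Sigma+t\mathbf e_i).$$

For $0\le t\le1$, convexity gives $\mathbb E\,B^k(x,\Sigma+t\mathbf e_1)\in K$. The laws of $\Sigma+t\mathbf e_i$ and $\Sigma+t\mathbf e_1$ are uniform on two balls of radius $R-1$ in the same hyperplane, with centres at distance at most $\sqrt2$. Their total variation distance is $O(1/R)$. Thus $\operatorname{dist}(\bar v^k,K)\le C'/R$ everywhere, with $C'$ depending only on $n$ and $M$.

Let $K$ contain the ball of radius $\varrho$ about $z_0$. By convexity,

$$\operatorname{dist}(z,K)\le\eta\quad\Longrightarrow\quad\frac{\varrho z+\eta z_0}{\varrho+\eta}\in K.\tag{4.2}$$

Constants solve (2.1), so this map with $\eta=C'/R$ turns $\bar v^k$ into a feasible solution. Therefore $\limsup_k\operatorname{dist}_{L^1}(v^k,\mathcal X)=O(1/R)$. Let $R\to\infty$. ∎

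*Proof of (a)⇒(b) in Theorem 4.2.* By Assumption 1, $G$ has a positive infimum on $\{\operatorname{dist}(\cdot,K)\ge\eta\}$ for each $\eta>0$. Theorem 4.1 therefore gives $\operatorname{dist}(v^k,K)\to0$ in measure. Take $w^k$ from Theorem 4.4.

The functions $f_j(\cdot,v^k)-f_j(\cdot,w^k)$ tend to zero in measure. They are uniformly integrable, being bounded in modulus by $C(2+G(v^k))$. Hence $F(v^k)-F(w^k)\to0$. Every accumulation point thus belongs to $\mathcal Y$, and it is weakly nondominated by Theorem 4.1. ∎

**Remark 4.5.** Theorem 4.4 contains Szemerédi's theorem. Take $d=1$, $n\ge3$, $c_i=i-1$ and

$$K=\Big\{z\in[0,1]^n:\sum_iz_i\le n-1\Big\}.$$

For $E\subset\mathbb T$, the solution $v_i=\mathbf 1_E(x-c_it)$ leaves $K$ exactly on the $n$-term progressions in $E$. Comparison at $t=0$ shows that $\sum_i\|v_i-w_i\|_1\ge|E|$ for every feasible $w$. So the measure of these progressions has a positive lower bound depending only on $n$ and a lower bound for $|E|$. This is the form of Szemerédi's theorem on the circle.

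### 4.2. Noncommuting matrices

We need moving arcs that are disjoint during one time interval and overlap heavily both before and after it. The construction is a two-sided variant of the Besicovitch construction in [15].

**Lemma 4.6.** *Let $0\le a'<a<b<b'\le1$. There is $\kappa>0$ with the following property. For every $\varepsilon>0$ there are finitely many arcs $I_m\subset\mathbb T$ of total length $\kappa$, and speeds $\omega_m\in\mathbb R$, such that the arcs $I_m+\omega_mt$*

*(i) are disjoint for $t\in[a,b]$;*

*(ii) have a union of measure at most $\varepsilon$ for $t\in[0,1]\setminus(a',b')$.*

*Proof.* For $s\in[0,1]$ put

$$\ell(s,t)=\exp(-Ls)\,\frac{(1-s)(t-a')+s(b'-t)}{b'-a'},\qquad L=\frac{b'-a'}{\min\{a-a',\,b'-b\}}.$$

For $t\in[a,b]$, this function is nonincreasing in $s$ and takes values in $[\kappa,1]$ for some $\kappa>0$. For $m\in\{0,1\}^N$, take the half-open interval of length $2^{-N}\kappa$ with left endpoint

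$$y_m(t)=\sum_{i=1}^Nm_i2^{-i}\ell(i/N,t),$$

and reduce it modulo 1. The endpoint is affine in $t$.

Let $t\in[a,b]$. All these intervals lie in $[0,1)$. If $m$ and $m'$ first differ at position $i$, then

$$|y_m-y_{m'}|\ge\ell(i/N,t)\Big(2^{-i}-\sum_{i<j\le N}2^{-j}\Big)\ge2^{-N}\kappa.$$

This proves (i).

Let $t\in[0,1]\setminus(a',b')$. Then $\ell(0,t)\ell(1,t)\le0$, so $\ell(s_0,t)=0$ for some $s_0\in[0,1]$. Put $j=\min\{\lfloor Ns_0\rfloor,\ N-\lfloor\sqrt N\rfloor\}$, so that $|j/N-s_0|\le N^{-1/2}$. If $C_\ell$ is a Lipschitz constant of $\ell$ on $[0,1]^2$, then

$$\sum_{i>j}2^{-i}|\ell(i/N,t)|\le C_\ell2^{-j}(N^{-1/2}+2/N).$$

Group the intervals according to their first $j$ digits. Their union has measure at most $2C_\ell(N^{-1/2}+2/N)+2^{-\lfloor\sqrt N\rfloor}$. This proves (ii) for large $N$. ∎

We next introduce a notation for successive approximations. Let $\mathcal H$ be the space of continuous functions $H:Q\times\mathbb R^n\to\mathbb R$ with $\sup_Q|H(\cdot,z)|=o(|z|^2)$ as $|z|\to\infty$. For a measurable random field $W$ with $\sup_Q\mathbb E|W|^2<\infty$, put

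$$J_W(H)=\int_Q\mathbb E\,H(t,x,W(t,x))\,dt\,dx.$$

Let $\mathcal R$ be the closure of $\{J_v:v\in\mathcal S_{\rm fin}\}$ in the topology of pointwise convergence on $\mathcal H$. We call $W$ *reachable* if $J_W\in\mathcal R$. This means that any finitely many of the numbers $J_W(H)$ can be approximated simultaneously by one deterministic smooth solution. We call $W$ an *increment* if $v+W$ is reachable for every $v\in\mathcal S_{\rm fin}$.

We use three elementary rules.

**(R1) Limits.** If $\sup_m\sup_Q\mathbb E|W_m|^2<\infty$ and $W_m(t,x)\to W(t,x)$ in law for almost every $(t,x)$, then $J_{W_m}\to J_W$. Indeed, subquadratic growth gives uniform integrability, and dominated convergence applies on $Q$. Reachable fields and increments are therefore closed under such limits.

**(R2) Composition.** Suppose that $T:\mathcal H\to\mathcal H$ satisfies $J_v\circ T\in\mathcal R$ for all $v\in\mathcal S_{\rm fin}$. Then $J\circ T\in\mathcal R$ for all $J\in\mathcal R$, because $J\mapsto J\circ T$ is continuous. This has two consequences.

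- Finite sums of independent increments that are bounded and continuous in probability are increments. Take $TH(t,x,z)=\mathbb E\,H(t,x,z+W(t,x))$.
- Let $\Xi$ be a square-integrable random vector such that $\rho\,\Xi$ is an increment for every continuous $\rho\ge0$ on $Q$. Let $V$ be reachable and independent of $\Xi$. Then $V+h(t,x,V)\Xi$ is reachable for every bounded continuous $h\ge0$. Take $TH(t,x,z)=\mathbb E\,H(t,x,z+h(t,x,z)\Xi)$.

**(R3) Averaging.** Let $\psi$ be continuous on $Q\times\mathbb T$, let $\gamma_L\in\mathbb R$, and let $k_L\in\mathbb Z^d$ with $|k_L|\to\infty$. Then

$$\int_Q\psi(t,x,k_L\cdot x-\gamma_Lt)\to\int_Q\int_{\mathbb T}\psi.$$

This follows by approximating $\psi$ uniformly with trigonometric polynomials in its periodic variables.

**Proposition 4.7.** *Let $r$ be dispersive, let $\rho\ge0$ be continuous on $Q$, and let $0<\theta<1$. Let $B$ equal $1-\theta$ with probability $\theta$, and $-\theta$ otherwise. Then $\rho Br$ is an increment.*

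*Proof.* Let $\lambda(\xi)$, $r(\xi)$ and $\xi_0$ be as in Definition 2.3, and put $c=\nabla\lambda(\xi_0)$. Below, $Y$, $\Theta$ and the $\Theta_m$ are independent and uniform on $\mathbb T$.

*Step 1: one beam.* We show that, for $\xi$ near $\xi_0$ and real $a\in C(\mathbb T^d)$,

$$a(x-t\nabla\lambda(\xi))\cos(2\pi\Theta)\,r(\xi)\tag{4.3}$$

is an increment. By (R1) we may assume that $a$ is a trigonometric polynomial, with Fourier coefficients $a_\eta$.

Choose $k_L\in\mathbb Z^d$ with $|k_L|\to\infty$ and $k_L/L\to\xi$, and put $\xi_{L,\eta}=(k_L+\eta)/L$. For large $L$, the function

$$w_L=\operatorname{Re}\sum_\eta a_\eta\exp\Big(2\pi\mathrm i\big[(k_L+\eta)\cdot x-tL\lambda(\xi_{L,\eta})\big]\Big)r(\xi_{L,\eta})$$

belongs to $\mathcal S_{\rm fin}$. Taylor's formula gives, uniformly on $Q$,

$$w_L=a(x-t\nabla\lambda(\xi))\cos\big(2\pi[k_L\cdot x-tL\lambda(k_L/L)]\big)r(\xi)+o(1).$$

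Applying (R3) to $J_{v+w_L}(H)$ proves the claim.

*Step 2: beams with different speeds.* Let $\phi\in C(\mathbb T^d)$, and take finitely many $\beta_m\in C(\mathbb T)$ and $\omega_m\in\mathbb R$. We show that

$$\phi(x-tc)\sum_m\beta_m(Y-\omega_mt)\cos(2\pi\Theta_m)\,r\tag{4.4}$$

is an increment.

Since $\nabla^2\lambda(\xi_0)\ne0$, there are an index $l$ and a vector $\eta$ with $\eta\cdot\nabla\partial_l\lambda(\xi_0)=1$. For a large integer $L$, add independent beams (4.3) with

$$\xi_m=\xi_0+\omega_m\eta/L,\qquad a_m(x)=\phi(x)\beta_m(Lx_l).$$

The sum is an increment by (R2). We have $L\partial_l\lambda(\xi_m)=Lc_l+\omega_m+o(1)$. Hence, up to a uniform $o(1)$, the sum equals (4.4) with $Y$ replaced by $L(x_l-tc_l)$. Rule (R3) proves the claim. By (R1), it also holds when the $\beta_m$ are indicators of arcs. These fields are still bounded and continuous in probability.

*Step 3: a Gaussian with prescribed variance.* Let $Z$ be standard normal. We show that $hZr$ is an increment for every continuous $h\ge0$ on $Q$.

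Fix $I=(a',b')\subset[0,1]$. With the arcs of Lemma 4.6, put

$$X(t)=\sum_m\mathbf 1_{I_m}(Y-\omega_mt)\cos(2\pi\Theta_m).$$

For every $t$, this variable has mean zero and variance $\kappa/2$. For $t\in[a,b]$, it is distributed as $\cos(2\pi\Theta)$ with probability $\kappa$, and is zero otherwise. This law does not depend on $t$ or $\varepsilon$. For $t\in[0,1]\setminus I$, we have $\mathbb P(X(t)\ne0)\le\varepsilon$.

Add $M$ independent copies of $X$ and divide by $\sqrt{M\kappa/2}$. Let $[a,b]$ increase to $I$. For each $[a,b]$, first choose $M$ large, using the central limit theorem, and then choose $\varepsilon$ so that $M\varepsilon$ is small. This gives processes $X_j^I$ of variance one such that, as $j\to\infty$,

$$X_j^I(t)\to Z\ \text{ in law for }t\in I,\qquad X_j^I(t)\to0\ \text{ in probability for }t\notin I.$$

Now divide $[0,1]$ into the intervals $I(i)=((i-1)/N,i/N)$, and put $\phi_i(x)=h(i/N,\,x+ci/N)$. With independent processes,

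$$\sum_{i=1}^N\phi_i(x-tc)X_j^{I(i)}(t)\,r$$

is an increment by Step 2 and (R2). Its second moment is at most $N\|h\|_\infty^2$. As $j\to\infty$, it converges in law to $\phi_i(x-tc)Zr$ for $t\in I(i)$. Apply (R1) first as $j\to\infty$, and then to the resulting Gaussian fields as $N\to\infty$. This proves the claim.

*Step 4: stopping at two values.* Let $\psi(s)=\operatorname{dist}(s,\mathbb R\setminus(-\theta,1-\theta))$. With independent standard normal variables $Z_j$, define the martingale

$$s_0=0,\qquad s_{j+1}=s_j+\varepsilon\psi(s_j)Z_j.$$

Fix $v\in\mathcal S_{\rm fin}$. The function $h(t,x,z)=\varepsilon\rho\,\psi(r\cdot(z-v)/\rho)$, taken to be zero where $\rho=0$, is bounded and continuous. By Step 3, (R2) and induction, every field $v+\rho s_jr$ is reachable.

Put $O_j=\operatorname{dist}(s_j,[-\theta,1-\theta])$ and $\eta_\varepsilon=\mathbb E[Z^2;\ |Z|>1/\varepsilon]$. The martingale is frozen outside the open interval, and it can cross an endpoint only if $\varepsilon|Z_j|>1$. Thus

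$$O_{j+1}^2-O_j^2\le\varepsilon^2\psi(s_j)^2Z_j^2\,\mathbf 1_{\{|Z_j|>1/\varepsilon\}}.$$

Since $\mathbb Es_j^2=\varepsilon^2\sum_{i<j}\mathbb E\psi(s_i)^2$, summation gives $\mathbb EO_j^2\le\eta_\varepsilon\mathbb Es_j^2$. Also $\mathbb Es_j^2\le2+2\mathbb EO_j^2$. When $\eta_\varepsilon\le1/4$, it follows that

$$\mathbb Es_j^2\le4,\qquad\mathbb EO_j^2\le4\eta_\varepsilon,\qquad\lim_{j\to\infty}\mathbb E\psi(s_j)^2=0.$$

We can therefore choose $j=j(\varepsilon)$ so that the distance from $s_j$ to $\{-\theta,1-\theta\}$ tends to zero in $L^2$ as $\varepsilon\to0$. Since $\mathbb Es_j=0$, these variables converge in law to $B$. Rule (R1) completes the proof. ∎

**Theorem 4.8 (Prescribed modulus).** *Suppose that the $A_l$ do not commute, and let $\rho\ge0$ be continuous on $Q$. If $H\in\mathcal H$ is nonnegative and vanishes whenever $|z|=\rho(t,x)$, then*

$$\inf_{w\in\mathcal S_{\rm fin}}\int_QH(t,x,w)=0.$$

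*In particular, there are smooth solutions $w_m$ with $|w_m|\to\rho$ in $L^\gamma(Q)$ for every $1\le\gamma<2$.*

*Proof.* Take a dispersive $r$ from Lemma 2.4. Apply Proposition 4.7 with $\theta=1/2$ and amplitude $2\rho$, at $v=0$. The field $\pm\rho r$ with a fair random sign is then reachable, which gives the first assertion.

For the second, use $H=\big||z|-\rho\big|^{2-1/m}$ to choose $w_m$ with $\big\||w_m|-\rho\big\|_{2-1/m}\le1/m$. ∎

By conservation of energy, the exponent $\gamma=2$ cannot be included.

We now construct the problem on which the method fails. Let $\chi_1,\chi_2\ge0$ be continuous functions on $[0,1]$ with disjoint supports and integral one. Put $u(z)=\min\{|z|^2,1\}$. For $0<\alpha<2$, set

$$\begin{aligned}f_1&=2\chi_1(t)u(z)+\chi_2(t)(1-u(z)),\\ f_2&=\chi_1(t)u(z)+2\chi_2(t)(1-u(z)),\\ g_1&=(1+|z|^2)^{\alpha/2}-2^{\alpha/2}.\end{aligned}\tag{4.5}$$

Assumptions 1 and 2 hold, $K$ is the unit ball, and $g_1$ is convex for $\alpha\ge1$. A feasible solution with energy $E\in[0,1]$ has $F=(1+E,2-E)$. Hence both $\mathcal Y$ and the weak Pareto front equal the segment from $(1,2)$ to $(2,1)$.

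**Theorem 4.9.** *Suppose that the $A_l$ do not commute, and consider (4.5).*

*(i) If $\delta^+=0$ or $\alpha<1$, every run with $\epsilon_k\to0$ satisfies $F(v^k)\to(0,0)$.*

*(ii) For every $\delta^+\ge0$ and $0<\alpha<2$, there are tolerances $\epsilon_k\to0$ and a run for which $\{F(v^k)\}$ has an accumulation point outside $\mathcal Y$.*

*Proof.* Choose a continuous $\rho(t)\in[0,1]$ equal to zero on $\operatorname{supp}\chi_1$ and to one on $\operatorname{supp}\chi_2$. Then $f_1$, $f_2$ and $G$ vanish where $|z|=\rho(t)$.

The function $f_1+f_2+G$ belongs to $\mathcal H$, and so does $f_1+f_2+G+G^2$ when $\alpha<1$. Theorem 4.8 and (3.1) give

$$\inf_{w\in\mathcal S_{\rm fin}}\max_j\mathcal L_{k,j}(w)\le\tau_k\mu_k\qquad\text{if }\delta_1^k=0\text{ or }\alpha<1.\tag{4.6}$$

(i) By (3.2) and (4.6), $\min_jF_j(v^k)\le\tau_k\mu_k+\epsilon_k$. Since $F\ge0$ and $\max_jF_j\le2\min_jF_j$, the assertion follows.

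(ii) We use the reset of the multipliers in Step 2. Put

$$D_k(w)=\min_j\big(\mathcal L_{k,j}(0)-\mathcal L_{k,j}(w)\big),\qquad d_k=\sup_{\mathcal S}D_k<\infty.$$

Any $w$ with $D_k(w)\ge d_k-\epsilon$ is an $\epsilon$-Pareto point. Start a counter at $m=2$ and build the run as follows.

- If $d_k\le1/m$, take $v^k=0$ and $\epsilon_k=1/m$, and increase $m$ by one.
- Otherwise take $\epsilon_k=1/k$ and $v^k$ with $D_k(v^k)\ge d_k-1/k$.

Then $\epsilon_k\to0$. After the first rule is used, $\delta_1^{k+1}=0$. Since $F(0)=(1,2)$, (4.6) then gives $d_{k+1}\ge1-\tau_{k+1}\mu_{k+1}$. If the first rule is used only finitely often, $m$ is eventually constant and $d_k>1/m$.

In either case, there is $c_0>0$ such that the second rule is used infinitely often with $d_k\ge c_0$. At those steps,

$$0\le F(v^k)\le(1,2)+(\tau_k\mu_k+1/k-c_0)e.$$

Some accumulation point therefore has $y_1+y_2<3$, and it lies outside $\mathcal Y$. ∎

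Part (ii) with $\alpha=1$ proves (c)⇒(a), and completes the proof of Theorem 4.2.

### 4.3. The limit problem

Consider the measurable families $(\pi_{t,x})$ of probability measures on $K$ whose barycentre solves (2.1). Let $\mathcal Y^{\rm rel}$ be the set of their objective vectors

$$\Big(\int_Q\int_Kf_j(t,x,z)\,d\pi_{t,x}(z)\Big)_{j=1}^q.$$

This set is convex and contains $\mathcal Y$. In it, the differential equation restricts only the mean.

**Theorem 4.10.** *Let Assumptions 1–3 hold. Suppose that every unit vector is dispersive, that $\delta^+=0$, and that the $g_i$ are convex with $G(z)=o(|z|^2)$. Then every accumulation point of $\{F(v^k)\}$ is a weakly nondominated point of $\mathcal Y^{\rm rel}$.*

The hypothesis on the system holds for

$$A_1=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad A_2=\begin{pmatrix}0&1\\1&0\end{pmatrix},$$

a first-order form of the planar wave equation. Here $\lambda(\xi)=|\xi|$, and the eigenvector at polar angle $\vartheta$ is $\pm(\cos\frac\vartheta2,\sin\frac\vartheta2)$.

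*Proof.* We first show that $\chi\Xi$ is an increment whenever $\chi\ge0$ is continuous on $Q$ and $\Xi$ is a random vector with mean zero and finitely many values. We use induction on the number of values, the case of one value being trivial.

Merge a closest pair of values $z_1,z_2$ into their conditional mean $\bar z=\theta z_1+(1-\theta)z_2$. This gives a vector $\Xi'$ with one value fewer, and $\bar z$ differs from its other values. Let $\psi:\mathbb R^n\to[0,1]$ be continuous, equal to one at $\bar z$ and to zero at those other values.

For $v\in\mathcal S_{\rm fin}$, the field $v+\chi\Xi'$ is reachable by induction. Apply Proposition 4.7 and (R2) with

$$r=\frac{z_1-z_2}{|z_1-z_2|},\qquad h=|z_1-z_2|\,\chi\,\psi\Big(\frac{z-v}{\chi}\Big),$$

where $h=0$ if $\chi=0$. This shows that $v+\chi\Xi$ is reachable.

Now take a family $\pi$ as above, with barycentre $v$. On each cube of a dyadic partition of $Q$, average the centred measures of the family. Approximate each average by a finitely supported measure of mean zero, and the indicator of the cube by a continuous cutoff. Add the corresponding independent increments to a Fejér mean of $v$ in the space variables. The resulting field is reachable. By the Lebesgue differentiation theorem and (R1), refining these approximations shows that a field with laws $\pi_{t,x}$ is reachable.

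The functions $f_j$ and $G$ belong to $\mathcal H$. Thus, for every $y'\in\mathcal Y^{\rm rel}$, there are $w_m\in\mathcal S_{\rm fin}$ with $F(w_m)\to y'$ and $\Gamma(w_m)\to0$. By (3.1) and (3.2),

$$\min_j(F_j(v^k)-y_j')\le p\tau_k\mu_k+\epsilon_k.$$

So no point of $\mathcal Y^{\rm rel}$ strictly dominates an accumulation point $y$.

Finally, $G$ is convex with compact zero set, so it grows at least linearly. Since $\Gamma(v^k)\to0$, both $v^k$ and $f_j(\cdot,v^k)$ are uniformly integrable. By the fundamental theorem on Young measures [2], a subsequence with $F(v^k)\to y$ generates a family $\pi$ supported in $K$ that represents the weak $L^1$ limits of these functions. Its barycentre solves (2.1), and hence $y\in\mathcal Y^{\rm rel}$. ∎

## 5. A PRACTICAL ALGORITHM

In a computation the subproblems must be finite-dimensional, which suggests the following variant.

> **Algorithm 2.** Choose integers $N_k\to\infty$. Run Algorithm 1 with $\mathcal S$ replaced by $\mathcal S_{N_k}$ at iteration $k$, and with $\tau_{k+1}=\sigma\tau_k$ at every iteration.

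Commutativity decides whether the bandwidth can be chosen independently of the penalty parameter.

**Proposition 5.1.** *Let Assumptions 1–3 hold.*

*(i) If the $A_l$ commute, or if $N_k^{d+1}/\tau_k\to0$, every accumulation point of $\{F(v^k)\}$ in Algorithm 2 lies on the weak Pareto front.*

*(ii) In the situation of Theorem 4.9(i), there are integers $\bar N_k$ such that every run with $N_k\ge\bar N_k$ satisfies $F(v^k)\to(0,0)$.*

*Proof.* (i) The spatial Fejér means of $w\in\mathcal X$ are feasible and converge to $w$ in $L^1$. Using them in (3.2), we obtain the conclusions of Theorem 4.1, with $\Gamma(v^k)=O(1/\tau_k)$. In the commuting case, the proof of (a)⇒(b) applies unchanged.

In the other case, put $m_k=\max_Q\operatorname{dist}(v^k,K)$. Bernstein's inequality and (2.1) give

$$\|\nabla_{t,x}v^k\|_\infty\le C'N_k(1+m_k).$$

If $m_k\ge\eta>0$, then $\operatorname{dist}(v^k,K)\ge\eta/2$ on the intersection of $Q$ with a ball of radius $c_\eta/N_k$ about a maximum point. Hence $\Gamma(v^k)\ge c_\eta'N_k^{-d-1}$, which is impossible for large $k$. Thus $m_k\to0$.

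By (4.2), there are $w^k\in\mathcal X$ with $\|v^k-w^k\|_\infty\to0$. So every accumulation point belongs to $\mathcal Y$.

(ii) By Theorem 4.8, choose $w_k\in\mathcal S_{\rm fin}$ with

$$\max_jF_j(w_k)+2\tau_k\Gamma(w_k)+\tfrac12\delta^+\int_QG(w_k)^2\le1/k.$$

Take $\bar N_k$ with $w_k\in\mathcal S_{\bar N_k}$. Then (3.1) and (3.2) give $\min_jF_j(v^k)\le1/k+\tau_k\mu_k+\epsilon_k$. We conclude as in Theorem 4.9(i). ∎

## 6. CONCLUSION

For problems of the form (2.2), the convergence theorem of the hyperbolic augmented Lagrangian method extends to exactly those symmetric systems whose matrices commute. This includes every such system in one space dimension. It excludes multidimensional acoustics and Maxwell's equations. For these, the constraint violation can tend to zero while the objective vectors stay away from everything that feasible solutions achieve. Coupling the penalty parameter to the bandwidth removes this failure.

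Two questions are not settled here. The first is whether a noncommuting system can produce a gap for a penalty that grows at least quadratically at every point of $Q$. Our construction places a large amount of energy on a small set, and such a penalty detects it. The second is the rate of convergence in the commuting case, for which our proof gives no bound.
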